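\documentclass[leqno,12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\rank}{rank}

\title{A proof of Munteanu's pole-shifting formula\\ by counting dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $A\in\mathbb{C}^{N\times N}$, $B\in\mathbb{C}^{N\times M}$ be a controllable
pair, and let $0<\gamma_1<\dots<\gamma_N$ be such that every $A+\gamma_kI$ is
invertible. Put $V_k=(A+\gamma_kI)^{-1}B$. A theorem of Munteanu says that
\[
K=-\Big(\sum_{k=1}^NV_k^*\Big)\Big(\sum_{k=1}^NV_kV_k^*\Big)^{-1}
\]
is well defined and that the solutions of $\dot x=(A+BK)x$ decay at least as
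fast as $e^{-\gamma_1t}$. We give a short proof for all $N$ and $M$. The main
step, the existence of the inverse, follows from the pigeonhole principle and the
fact that a linear map cannot increase dimension. No elimination, determinants or
polynomials are involved. The proof also shows that $A+BK$ is diagonalizable, with
real eigenvalues in $[-\gamma_N,-\gamma_1]$.
\end{abstract}

\section{Introduction}

Given $A\in\mathbb{C}^{N\times N}$ and $B\in\mathbb{C}^{N\times M}$, consider the
control system
\begin{equation}\label{sys}
\dot x(t)=Ax(t)+Bu(t),\quad t>0;\qquad x(0)=x_0 .
\end{equation}
To stabilize it at a rate $\mu>0$, one looks for a matrix
$K\in\mathbb{C}^{M\times N}$ such that, under the feedback $u=Kx$,
\[
\|x(t)\|\le c\,e^{-\mu t}\|x_0\|,\qquad t\ge0,
\]
with $c$ independent of $x_0$. For a controllable system this is possible at every
rate; see, e.g., \cite{Z}. Munteanu \cite{M} found a closed formula for such a $K$
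in terms of $N$ resolvents of $A$ (Theorem~\ref{t} below).

The difficulty in his theorem is to show that the columns of the $N$ matrices
$(A+\gamma_kI)^{-1}B$ span $\mathbb{C}^N$. In \cite{M}, a sequence of block row and
column operations turns these matrices into the Kalman matrix. The computation is
written out for $N=3$, and larger $N$ is left to analogy. The purpose of this note
is to avoid the passage to the Kalman matrix altogether. If the columns did not
span, one of the $N$ matrices would be redundant, and this alone would make their
span an $A$-invariant subspace containing the range of $B$. Controllability rules
that out.

\section{Theory and the main result}

We write $\langle\cdot,\cdot\rangle$ for the Euclidean scalar product, and
$\|\cdot\|$ for the Euclidean norm and the induced matrix norm. For a matrix $P$, we
denote by $P^*=\overline{P}^{\top}$ its adjoint and by $\ran P$ the span of its
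columns. For Hermitian $P$ and $Q$, the notation $P\le Q$ means that $Q-P$ is
positive semi-definite.

\begin{definition}\label{d}
The system \eqref{sys} is controllable if, for some $T>0$, every initial state can
be steered to every final state in time $T$ by a control
$u\in L^2(0,T;\mathbb{C}^M)$.
\end{definition}

This is equivalent to the Kalman condition
$\rank[B\,|\,AB\,|\cdots|\,A^{N-1}B]=N$; see \cite{Z}. We use controllability only
through its classical geometric form \cite{W}:
\begin{equation}\label{geo}
\text{no proper $A$-invariant subspace of $\mathbb{C}^N$ contains $\ran B$.}
\end{equation}
Either formulation gives \eqref{geo} at once. Indeed, an $A$-invariant subspace
containing $\ran B$ contains the columns of every $A^iB$, and hence also every state
$\int_0^Te^{(T-t)A}Bu(t)\,dt$ that can be reached from the origin.

The following is \cite[Theorem 2]{M}, supplemented by an explicit constant and by
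the last assertion.

\begin{theorem}\label{t}
Let \eqref{sys} be controllable, and let $0<\gamma_1<\dots<\gamma_N$ be such that
every $A+\gamma_kI$ is invertible. Then
\[
C:=\sum_{k=1}^N(A+\gamma_kI)^{-1}BB^*(A^*+\gamma_kI)^{-1}
\]
is positive definite, and under the feedback $u=Kx$, where
\[
K:=-B^*\Big[\sum_{k=1}^N(A^*+\gamma_kI)^{-1}\Big]C^{-1},
\]
the solution of \eqref{sys} satisfies
\begin{equation}\label{decay}
\|x(t)\|\le\sqrt{\|C\|\,\|C^{-1}\|}\;e^{-\gamma_1t}\|x_0\|,\qquad t\ge0 .
\end{equation}
Moreover, $A+BK$ is diagonalizable, and its eigenvalues are real and lie in
$[-\gamma_N,-\gamma_1]$.
\end{theorem}

Before the proof, let us recall the closest earlier work. Set
$V_k:=(A+\gamma_kI)^{-1}B$. The fact that the columns of $V_1,\dots,V_N$ span
$\mathbb{C}^N$ is older than \cite{M}; it is contained, for instance, in a more
general result of Padula, Ferrante and Ntogramatzidis \cite{PFN}. Besides
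elimination, there are two familiar ways to reach it, and both go through
polynomials. The first comes from rational Krylov spaces; see \cite{R} and
\cite[Section~4]{CR}. One multiplies the $V_k$ by the invertible matrix
$\prod_i(A+\gamma_iI)$, proves that the products $\prod_{i\ne k}(s+\gamma_i)$ form a
basis of the polynomials of degree less than $N$, and changes to the monomial basis
to arrive at the Kalman matrix. The second counts the zeros of the rational function
$s\mapsto z^*(A+sI)^{-1}B$, for $z$ orthogonal to all the columns. Munteanu and
Krstic \cite[Proposition~4.1]{MK} use it for a diagonal $A$ and a single input, and
in that case they also show that the closed-loop matrix is similar to a real
diagonal one.

Our contribution is the proof of Lemma~\ref{l} below, which needs neither
construction. Its closing device, that a finite-dimensional subspace contained in
its own image must equal that image, is standard; see \cite{T} for a use of it in
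deadbeat control. The identity \eqref{cl} is formula (2) of \cite{M}.

\begin{proof}[Proof of Theorem \ref{t}]
By the definitions,
\begin{equation}\label{basic}
AV_k=B-\gamma_kV_k,\qquad C=\sum_{k=1}^NV_kV_k^* .
\end{equation}
Lemma~\ref{l} below shows that $C$ is positive definite. Thus $K$ is well defined,
$KC=-\sum_kV_k^*$, and
\begin{equation}\label{cl}
(A+BK)C=\sum_{k=1}^N(AV_k-B)V_k^*=-D,\qquad D:=\sum_{k=1}^N\gamma_kV_kV_k^* .
\end{equation}
Since $\gamma_1C\le D\le\gamma_NC$, the Hermitian matrix $H:=C^{-1/2}DC^{-1/2}$ has
its eigenvalues in $[\gamma_1,\gamma_N]$. By \eqref{cl},
\[
A+BK=-C^{1/2}HC^{-1/2},\qquad\text{so}\qquad x(t)=C^{1/2}e^{-tH}C^{-1/2}x_0 .
\]
The first equality gives the last assertion of the theorem. The second gives
\eqref{decay}, because $\|e^{-tH}\|\le e^{-\gamma_1t}$.
\end{proof}

It remains to prove the lemma.

\begin{lemma}\label{l}
Under the hypotheses of Theorem \ref{t}, the matrix $C$ is positive definite.
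\end{lemma}

\begin{proof}
Let $S:=\ran V_1+\dots+\ran V_N$. As $\langle Cz,z\rangle=\sum_k\|V_k^*z\|^2$
vanishes only for $z\perp S$, we have to show that $S=\mathbb{C}^N$.

Suppose that $\dim S<N$. A basis of $S$ chosen among the columns of $V_1,\dots,V_N$
then takes no column from some $V_j$, so $S=\sum_{k\ne j}\ran V_k$. By
\eqref{basic}, the matrix $A+\gamma_jI$ sends $V_j$ to $B$, and every other $V_k$ to
$B+(\gamma_j-\gamma_k)V_k$, where $\gamma_j-\gamma_k\ne0$. Hence
\[
(A+\gamma_jI)S=\ran B+\sum_{k\ne j}\ran V_k=\ran B+S .
\]
The left side has dimension at most $\dim S$ and the right side contains $S$, so
both equal $S$. Thus $S$ is $A$-invariant and contains $\ran B$, contrary to
\eqref{geo}.
\end{proof}

The proof of Theorem~\ref{t} is now complete. We add a comment on the endpoint
$-\gamma_1$.

\begin{remark}
The abstract of \cite{M} describes the real parts of the closed-loop eigenvalues as
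less than $-\gamma_1$. In general this must be read as ``at most'', which is what
the theorem of \cite{M} gives: for $N=M=1$ one has $A+BK=-\gamma_1$. In fact, under
the hypotheses of Theorem~\ref{t}, \emph{all eigenvalues of $A+BK$ are strictly less
than $-\gamma_1$ if and only if $\rank B\ge2$.}

To see this, note that by \eqref{cl} the number $-\gamma_1$ is an eigenvalue exactly
when $D-\gamma_1C=\sum_{k\ge2}(\gamma_k-\gamma_1)V_kV_k^*$ is singular, that is,
when $S':=\sum_{k\ge2}\ran V_k$ has dimension less than $N$. This is the case if
$\rank B\le1$, since $\rank V_k=\rank B$. Suppose now that $\rank B\ge2$ and
$\dim S'<N$. Choose a basis of $S'$ among the columns of $V_2,\dots,V_N$, starting
with two independent columns of $V_2$. It has at most $N-1$ members, two of them
from the same matrix, so it takes no column from some $V_j$ with $j\ge2$. The
argument of Lemma~\ref{l}, with $S'$ in place of $S$ and all indices at least $2$,
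again contradicts \eqref{geo}.
\end{remark}

\section{Conclusions}

For every controllable pair, Munteanu's theorem follows from using the relation
$AV_k=B-\gamma_kV_k$ twice. Read as a statement about column spaces, and combined
with a dimension count, it shows that the gain is well defined. Multiplied by
$V_k^*$ and summed over $k$, it shows that the closed-loop matrix is similar to a
Hermitian matrix with spectrum in $[-\gamma_N,-\gamma_1]$. The argument is the same
for every state dimension and every number of inputs, and it does not require $A$ to
be diagonalizable.

\end{document}
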